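# The Price of the Forecast Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online aggregation of $N$ functional forecasts when each prediction must be issued $d$ steps before it is scored. For the square loss, the known regret bound is of order $d\ln N$, and it is optimal when the signals are unrestricted. We determine the optimal regret under every restriction of the following kind: at each step an adaptive adversary chooses the law of the signal from a given family $\mathcal P$, and it chooses the outcome freely. Up to universal constants, the delay costs $d$ times a quantity that we call the novelty of $\mathcal P$. The upper and lower bounds match for all $N$, $d$ and $T$. They reveal a continuous scale between an additive and a multiplicative cost of delay. For example, if the densities of the signals lie in a ball of $L^\alpha$, the horizon multiplies $(\ln N)^{1/\alpha}$. The results cover the integral square loss and CRPS.

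**Keywords:** Prediction with expert advice, Long-term forecasting, Delayed feedback, Integral loss function, Constrained adversary, Minimax regret

## 1. Introduction

In this paper, we determine how much regret a learner must pay for forecasting $d$ steps ahead, as a function of the freedom that the environment has to change the distribution of the signals.

Korotin et al. (2020) treat a long-term forecast as a function and aggregate such functions under an integral loss. Their regret with respect to a forecast of prior weight $w$ is at most $\frac d\eta\ln\frac1w$, where $\eta$ is the mixability constant. For a pool of $N$ regression functions this is of order $d\ln N$, so the horizon multiplies the whole complexity of the pool. The factor $d$ comes from the method of Weinberger and Ordentlich (2002), who run $d$ independent learners. It cannot be avoided if the adversary may repeat each example $d$ times and then move to an entirely new signal.

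Signals are seldom that free, and they are seldom identically distributed either. We therefore let the conditional law of each signal range over an arbitrary known convex family $\mathcal P$. The adversary chooses the laws adaptively and never discloses them. The outcomes are bounded and otherwise unrestricted.

Our main result (Corollary 7) is that the minimax regret for $N$ experts and $T$ steps satisfies
$$
V\;\asymp\;\min\{\ln N,T\}+d\cdot \mathrm{Nov}\big(\lfloor\log_2N\rfloor,\lfloor T/d\rfloor\big),\tag{1}
$$
with universal constants. The first term is attained as soon as $\mathcal P$ contains a law without atoms, and the second is attained for every $\mathcal P$. The *novelty* $\mathrm{Nov}(n,B)$ measures how much of the data can look new when $n$ regimes from $\mathcal P$, of total duration at most $B$, follow one another.

The novelty is easy to evaluate in examples. For a constraint on the $L^\alpha$ norm of the density, and in the range of parameters given in Section 5, formula (1) becomes
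$$
V\asymp \ln N+d\,(\ln N)^{1/\alpha}\big(\ln (T/d)\big)^{1-1/\alpha}.
$$
We also obtain the optimal rates for bounded densities, for contamination and for bounded relative entropy. For large pools, the order $d\ln N$ can be improved exactly when $\mathcal P$ is uniformly integrable.

Earlier work on delay has concentrated on two extremes. Joulani et al. (2013) show that its cost is multiplicative for adversarial data and additive for stochastic data; see also Langford et al. (2009). For adversarial data, Qiu et al. (2025), Ryabchenko et al. (2026) and Qiao and Wu (2026) adapt the bounds to the pattern of delays or batches. The logarithmic bound of Qiu et al. for linear regression is the product of the delay, the dimension and $\ln T$. Levy et al. (2025) prove that, in bandit problems with adversarial contexts, the delay term must involve the size of the class.

Adversaries restricted to a family of laws were studied by Rakhlin et al. (2011). Haghtalab et al. (2021) and Block et al. (2022) consider bounded densities, and Block and Polyanskiy (2023) consider divergence constraints. These works assume immediate feedback. We know of no earlier characterization of the cost of delay for general families.

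The proof has three parts. We first solve a game with integral losses in which the laws are disclosed. We then show that the unknown laws can be replaced by computed substitutes, at a cost of $O(\ln N)$ that does not depend on $d$. Finally, we turn any sequence of regimes into a hard pool of experts, using one bit per regime.

Several tools are borrowed. The criterion in Section 3 is of the type used in $Q$-aggregation (Dai et al. 2012). Section 4.1 uses the optimality condition for log-optimal portfolios (Cover and Thomas 2006, Chapter 16). The lower bound develops the martingale adversary for quadratic losses (Takimoto and Warmuth 2000; Abernethy et al. 2008). Sums of ratios of a density to the accumulated density appear in the analysis of coverability by Xie et al. (2023).

Section 2 contains the protocol and the definition of novelty. Section 3 treats the game with disclosed laws. Section 4 gives the algorithm for delayed feedback and the matching lower bound. Section 5 applies the result to particular families and to linear regression.

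## 2. Preliminaries

### 2.1. Prediction with expert advice

Let $\Gamma$ be a convex Borel subset of a separable Hilbert space. We assume that its diameter equals $1$ and is attained. Forecasts and outcomes belong to $\Gamma$, and the loss is $\lambda(\gamma,y)=\|\gamma-y\|^2$. The choice $\Gamma=[0,1]$ gives the usual square loss. Functions with values in $[0,1]$ give the integral square loss for a fixed density, and distribution functions on an interval give CRPS.

Let $\mathcal X$ be a measurable space of signals. The experts are measurable functions $f_1,\dots,f_N:\mathcal X\to\Gamma$, where $N\ge2$. For a probability vector $\mathbf q$ we write $f_{\mathbf q}=\sum_iq_if_i$.

Let $\mathcal P$ be a nonempty convex family of probability laws on $\mathcal X$. Convexity is no restriction, since an adversary can draw its law at random. Let $\mathcal Q$ be the convex set of all laws on $\mathcal X\times\Gamma$ whose first marginal belongs to $\mathcal P$. The learner knows $\mathcal P$, the experts, and the integers $1\le d\le T$.

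**Protocol 1**

FOR $t=1,\dots,T$

1. The learner, knowing the pairs $(x_s,y_s)$ with $s\le t-d$, presents a function $\gamma_t:\mathcal X\to\Gamma$.
2. The adversary, knowing $\gamma_t$ and the whole past, secretly chooses $Q_t\in\mathcal Q$, possibly at random.
3. A pair $(x_t,y_t)$ is drawn from $Q_t$. The learner loses $\lambda(\gamma_t(x_t),y_t)$, and expert $i$ loses $\lambda(f_i(x_t),y_t)$.

ENDFOR

Thus at time $t$ the learner can publish $\gamma_{t+1},\dots,\gamma_{t+d}$ as one long-term forecast. The regret $R_{i,T}$ is the cumulative loss of the learner minus that of expert $i$. The minimax regret is
$$
V=\sup_{f_1,\dots,f_N}\ \inf_{\text{learner}}\ \sup_{\text{adversary}}\ E\max_iR_{i,T}.
$$
Throughout the paper, $n=\lfloor\log_2N\rfloor$ and $B=\lfloor T/d\rfloor$.

### 2.2. Aggregating algorithm for delayed feedback

The loss $\lambda$ is $\frac12$-exponentially concave on $\Gamma$. Running the aggregating algorithm (Vovk 1998) separately on each residue class modulo $d$ therefore gives
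$$
R_{i,T}\le 2d\ln N\tag{2}
$$
for all data, even when the experts change their functions over time.

We will use two elementary inequalities: $e^a\le1+a+a^2$ for $a\le1$, and $e^{a-a^2}\le1+a$ for $a\ge-\frac12$. We also use the relative entropy $\mathrm{KL}(\mathbf q\|\mathbf p)=\sum_iq_i\ln(q_i/p_i)$. By Jensen's inequality, for all real $c_i$,
$$
\sum_iq_ic_i\le \mathrm{KL}(\mathbf q\|\mathbf p)+\ln\sum_ip_ie^{c_i}.\tag{3}
$$

### 2.3. Novelty of a family of laws

A *regime* is a pair $(P,m)$, where $P\in\mathcal P$ and the duration $m$ is a positive integer. A *schedule* is a finite sequence of regimes $(P_1,m_1),\dots,(P_k,m_k)$. Let $u_j$ be the density of $P_j$ with respect to a common dominating measure, and put
$$
s_j=\sum_{l\le j}m_lu_l,\qquad \varphi_j=\frac{m_ju_j}{s_j},
$$
with $0/0=0$. Thus $\varphi_j(x)$ is the share of regime $j$ in all the experience gathered at $x$ by the end of that regime. The *value* of the schedule is
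$$
\sum_{j=1}^k\int\varphi_j\,dP_j .
$$
It does not depend on the dominating measure.

The *novelty* $\mathrm{Nov}(n,B)$ is the supremum of the values of all schedules with at most $n$ regimes and total duration at most $B$. We abbreviate it to $\nu$. Clearly $1\le\nu\le\min\{n,B\}$.

**Lemma 1** *A schedule with $k$ regimes, each of duration at most $B$, and with total duration $M$ has value at most $(1+k/n+2M/B)\,\nu$.*

**Proof** Cut the schedule greedily into consecutive groups, each with at most $n$ regimes and duration at most $B$. At most $k/n$ groups contain $n$ regimes. For any other group except the last, its duration and that of the next group add up to more than $B$. There are at most $2M/B$ such groups. Restarting the sums $s_j$ at the beginning of each group can only increase the $\varphi_j$. Hence each group contributes at most $\nu$. ■

## 3. Learning with functional forecasts

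In this section there is no delay and no sampling. At each of at most $B$ rounds the learner presents a mixture of the experts. Then a law $Q_b\in\mathcal Q$, with first marginal $P_b$, is disclosed, and all losses are integrated against it.

We will divide each $P_b$ into two parts. A part of small mass is paid for by the entropy of the pool. The rest is paid for by the curvature of the losses accumulated at each point. The next lemma shows that the novelty controls both costs.

**Lemma 2** *Let $P_1,\dots,P_{B'}\in\mathcal P$, where $B'\le B$. Put $S_b=P_1+\dots+P_b$, $\psi_b=dP_b/dS_b$ and $\kappa=4\nu/n$. There are measurable functions $\chi_b:\mathcal X\to[0,1]$ such that*
$$
\int(1-\chi_b)\,dP_b\le\kappa\quad\text{for all }b,\qquad\qquad \sum_b\int\chi_b\psi_b\,dP_b\le7\nu .
$$

**Proof** We first show that, for any numbers $\beta_b\in[0,1]$ with sum $\beta$,
$$
\sum_b\int\min\{\beta_b,\psi_b\}\,dP_b\le\Big(7+\frac{4\beta}n\Big)\nu.\tag{4}
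$$
The indices with $\beta_b<1/B$ contribute at most $1\le\nu$ in total. For each of the other indices put $m_b=\lfloor1/\beta_b\rfloor$, so that $1\le m_b\le B$ and $1/m_b\le2\beta_b$.

Form a random schedule by keeping each such index independently with probability $1/m_b$ and giving it the regime $(P_b,m_b)$. The expected number of regimes is at most $2\beta$, and the expected total duration is at most $B$. By Lemma 1, the expected value of this schedule is at most $(3+2\beta/n)\nu$.

Let $u_b$ be the density of $P_b$. Let $\hat s$ be the sum of $m_cu_c$ over the kept indices $c<b$. It is independent of whether $b$ is kept, and $E\hat s\le\sum_{c<b}u_c$. Since $s\mapsto m_bu_b/(m_bu_b+s)$ is convex and decreasing, the expected contribution of $b$ to the value is at least
$$
\frac1{m_b}\int\frac{m_bu_b}{m_bu_b+\sum_{c<b}u_c}\,dP_b
\ge\int\frac{dP_b}{1/\beta_b+1/\psi_b}
\ge\frac12\int\min\{\beta_b,\psi_b\}\,dP_b .
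$$
Summing over $b$ proves (4).

If $\kappa\ge1$, take $\chi_b=0$. Otherwise choose $\beta_b\in[0,1]$ with
$$
P_b(\psi_b>\beta_b)\le\kappa\le P_b(\psi_b\ge\beta_b).
$$
Let $\chi_b=1$ where $\psi_b<\beta_b$ and $\chi_b=0$ where $\psi_b>\beta_b$. On the remaining set, let $\chi_b$ be a constant for which $\int(1-\chi_b)\,dP_b=\kappa$. Then $\min\{\beta_b,\psi_b\}=\chi_b\psi_b+(1-\chi_b)\beta_b$. So (4) reads
$$
\sum_b\int\chi_b\psi_b\,dP_b+\kappa\beta\le7\nu+\kappa\beta,
$$
which is the claim. ■

For a probability vector $\mathbf p$, define the following functions of $(x,y)$, where the argument $x$ is omitted:
$$
r_i(\mathbf p)=\lambda(f_{\mathbf p},y)-\lambda(f_i,y)=2\langle y-f_{\mathbf p},f_i-f_{\mathbf p}\rangle-\|f_i-f_{\mathbf p}\|^2,
$$
$$
r_i^+(\mathbf p)=r_i(\mathbf p)+\tfrac12\|f_i-f_{\mathbf p}\|^2 .
$$
The first is the instantaneous regret. We will bound the sum of the second, whose extra term absorbs the sampling noise in Section 4.

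**Algorithm 1**

Put $A=16\kappa=64\nu/n$ and $F_0(\mathbf q)=-A\sum_iq_i\ln(Nq_i)$.

FOR $b=1,\dots,B'$

1. Let $\mathbf p_b$ maximize $F_{b-1}$ over the probability vectors. Present $\gamma=f_{\mathbf p_b}$.
2. Receive $Q_b\in\mathcal Q$ and put $F_b=F_{b-1}+g_b$, where
$$
g_b(\mathbf q)=\int\Big(2\langle y-\gamma,f_{\mathbf q}-\gamma\rangle-\frac14\sum_iq_i\|f_i-\gamma\|^2-\frac14\|f_{\mathbf q}-\gamma\|^2\Big)\,dQ_b .
$$

ENDFOR

**Theorem 3** *For any $B'\le B$, any $Q_1,\dots,Q_{B'}\in\mathcal Q$ and any $i$, Algorithm 1 satisfies*
$$
\sum_{b=1}^{B'}\int r_i^+(\mathbf p_b)\,dQ_b\le117\,\nu .
$$

**Proof** Fix $b$ and a probability vector $\mathbf q$. Write $\mathbf p=\mathbf p_b$, $e_i=f_i-f_{\mathbf p}$ and $\Delta=f_{\mathbf q}-f_{\mathbf p}$. Take $S_b$, $\psi_b$ and $\chi_b$ from Lemma 2, with $S_0=0$.

The function $F_{b-1}$ is strictly concave. Its maximizer $\mathbf p$ has positive coordinates, because the entropy has infinite slope at the boundary of the simplex. Hence the linear term of its expansion at $\mathbf p$ vanishes, and
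$$
F_{b-1}(\mathbf q)=F_{b-1}(\mathbf p)-\frac14\int\|\Delta\|^2dS_{b-1}-A\,\mathrm{KL}(\mathbf q\|\mathbf p).
$$
Put $D(x)=2\|\Delta(x)\|-\frac14\sum_iq_i\|e_i(x)\|^2$. Adding $g_b(\mathbf q)$ and using $\|y-\gamma\|\le1$, we obtain
$$
F_b(\mathbf q)-\max F_{b-1}\le\int D\,dP_b-\frac14\int\|\Delta\|^2dS_b-A\,\mathrm{KL}(\mathbf q\|\mathbf p).\tag{5}
$$

We claim that $D(x)\le16\,\mathrm{KL}(\mathbf q\|\mathbf p)$ for every $x$. Choose a unit vector $z$ with $\langle z,\Delta(x)\rangle=\|\Delta(x)\|$, and put $a_i=\langle z,e_i(x)\rangle/8$. Then $|a_i|\le1/8$ and $\sum_ip_ia_i=0$, so $\sum_ip_ie^{a_i-a_i^2}\le1$. By (3),
$$
\frac{D(x)}{16}\le\sum_iq_i(a_i-a_i^2)\le\mathrm{KL}(\mathbf q\|\mathbf p),
$$
as claimed.

Apply this claim to the measure $(1-\chi_b)P_b$, and apply $D\le2\|\Delta\|$ to the measure $\chi_bP_b$. This gives
$$
\int D\,dP_b\le16\kappa\,\mathrm{KL}(\mathbf q\|\mathbf p)+\int2\chi_b\psi_b\|\Delta\|\,dS_b .
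$$
The entropy terms in (5) cancel. Maximizing pointwise over $\|\Delta\|$, we get
$$
\max F_b-\max F_{b-1}\le4\int\chi_b^2\psi_b^2\,dS_b\le4\int\chi_b\psi_b\,dP_b .
$$
Since $\max F_0=0$, Lemma 2 yields $\max F_{B'}\le28\nu$.

At the $i$th vertex of the simplex, $F_{B'}$ equals $\sum_b\int r_i^+(\mathbf p_b)\,dQ_b-A\ln N$. Finally, $\ln N\le2n\ln2$ gives $A\ln N\le89\nu$. ■

## 4. Mixing long-term forecasts

In Protocol 1 the learner sees only one example from each law, and the law may change at every step. So the laws cannot be estimated. We instead give Algorithm 1 substitute laws, which make its cumulative regret to every expert look almost as large as it really is, or larger.

### 4.1. Substitute laws

For a probability vector $\mathbf p$ and $Q\in\mathcal Q$, put
$$
v_i(\mathbf p,Q)=1+\frac18\int r_i^+(\mathbf p)\,dQ\ \in\ \Big[\frac78,\frac{19}{16}\Big].
$$
We have $|r_i(\mathbf p)|\le1$ and $|r_i(\mathbf p)|\le2\|f_i-f_{\mathbf p}\|$. Hence $e^{r_i/8}\le1+r_i/8+r_i^2/64\le1+r_i^+/8$, and so
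$$
\int e^{r_i(\mathbf p)/8}\,dQ\le v_i(\mathbf p,Q).\tag{6}
$$

The numbers $v_i(\mathbf p,Q)$ are polynomials in $\mathbf p$ and in the entries of the matrix $\big(\int\langle f_j-y,f_l-y\rangle\,dQ\big)_{j,l}$. Fix a sequence $\mathcal Q_0$ of laws from $\mathcal Q$ whose matrices are dense among all such matrices.

**Lemma 4** *For any probability vectors $\mathbf p$ and $\mathbf w^*$, there is $\hat Q\in\mathcal Q_0$ such that*
$$
\sum_iw_i^*\,\frac{v_i(\mathbf p,Q)}{v_i(\mathbf p,\hat Q)}\le1+\frac1T\qquad\text{for all }Q\in\mathcal Q.\tag{7}
$$

**Proof** Let $C$ be the closure of the set of vectors $(v_i(\mathbf p,Q))_{i\le N}$, $Q\in\mathcal Q$. It is compact and convex. Let $\mathbf v^\circ$ maximize $\sum_iw_i^*\ln v_i$ over $C$. The derivative at $\mathbf v^\circ$ in the direction of any $\mathbf v\in C$ is nonpositive, which means that $\sum_iw_i^*v_i/v_i^\circ\le1$. By density, some $\hat Q\in\mathcal Q_0$ satisfies $v_i(\mathbf p,\hat Q)\ge v_i^\circ/(1+1/T)$ for all $i$. ■

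We call the first $\hat Q\in\mathcal Q_0$ satisfying (7) the *substitute law* for $(\mathbf p,\mathbf w^*)$. Condition (7) is closed in $(\mathbf p,\mathbf w^*)$, so this choice is measurable.

### 4.2. Algorithm for delayed feedback

Divide the first $Bd$ steps into $B$ consecutive blocks of length $d$.

**Algorithm 2**

Start two copies of Algorithm 1, one for the odd blocks and one for the even blocks. Put $w_{i,1}=1/N$.

FOR $b=1,\dots,B$

1. Take the current vector $\mathbf p_b$ of the copy responsible for block $b$. Present $\gamma_t=f_{\mathbf p_b}$ at all steps of this block.
2. When all outcomes of the block have arrived, go through its steps $t$ in order. Let $\mathbf w_t^*$ be the normalized vector $(w_{i,t})_{i\le N}$, and let $\hat Q_t$ be the substitute law for $(\mathbf p_b,\mathbf w_t^*)$. Put
$$
w_{i,t+1}=w_{i,t}\,\frac{e^{r_{i,t}/8}}{v_i(\mathbf p_b,\hat Q_t)},\qquad\text{where } r_{i,t}=r_i(\mathbf p_b)(x_t,y_t).
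$$
3. Give the same copy the law $\bar Q_b=\frac1d\sum_t\hat Q_t\in\mathcal Q$, where the sum is over the block.

ENDFOR

At the remaining $T-Bd$ steps, present $f_1$.

The last outcome of block $b$ is known at step $(b+1)d$. The results of items 2 and 3 first affect a forecast in block $b+2$. Thus the algorithm respects the delay.

**Theorem 5** *For every pool of experts, every adversary and every $\delta\in(0,1)$, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$
\max_iR_{i,T}\le8\ln\frac{eN}\delta+235\,d\,\mathrm{Nov}(n,B).
$$
*Also, $E\max_iR_{i,T}\le8\ln(eN)+235\,d\,\mathrm{Nov}(n,B)$.*

**Proof** Let $W_t=\sum_iw_{i,t}$, and let step $t$ lie in block $b$. The vectors $\mathbf p_b$ and $\mathbf w_t^*$, and hence $\hat Q_t$, are determined by the examples before step $t$. By (6) and (7), the conditional expectation of $W_{t+1}$, given the past and $Q_t$, is at most $(1+1/T)W_t$. Therefore $W=W_{Bd+1}$ satisfies $EW\le e$.

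Now use $w_{i,Bd+1}\le W$ and $\ln v\le v-1$. For every $i$,
$$
\sum_{t\le Bd}r_{i,t}\le8\ln(NW)+d\sum_{b=1}^B\int r_i^+(\mathbf p_b)\,d\bar Q_b .
$$
Theorem 3 holds for every sequence of laws from $\mathcal Q$. It therefore applies to each of the two copies and bounds the last term by $234\,d\nu$. The remaining steps add at most $d\le d\nu$.

It remains to note that $E\ln W\le1$ by Jensen's inequality, and that $W\le e/\delta$ with probability at least $1-\delta$ by Markov's inequality. ■

### 4.3. Lower bound

**Theorem 6** *For every family $\mathcal P$,*
$$
V\ge\frac d{208}\,\mathrm{Nov}(n,B).
$$
*If $\mathcal P$ contains a law without atoms, then also $V\ge\frac18\min\{n,T\}$. Both bounds need only two possible outcomes. They remain valid if the learner randomizes and sees the signals without delay.*

**Proof** We use two outcomes at distance $1$. Projecting a forecast onto the segment between them does not increase its loss, so we may assume that $\Gamma$ is this segment. For the first bound we identify it with $[-1,1]$, which multiplies all losses by $4$.

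*Preparing the schedule.* Fix a schedule with $k\le n$ regimes and total duration at most $B$. Put $G=\sum_ju_j\varphi_j$. The value of the schedule is the integral of $G$ with respect to the dominating measure. Let $J_j$ be the indicator of the set $\{s_j\ge G/2\}$. At every point,
$$
\sum_jJ_ju_j\varphi_j\ge\frac G2,\qquad\qquad \sum_jJ_j\frac{\varphi_j^2}{m_j}=\sum_jJ_j\frac{u_j\varphi_j}{s_j}\le2.\tag{8}
$$
For the first inequality, note that the indices with $J_j=0$, if any, form an initial segment $j\le j_0$. They contribute at most $s_{j_0}<G/2$ to $G$. The second inequality holds because $s_j\ge G/2$ in every nonzero term.

*The experts.* For $\varepsilon\in\{-1,1\}^k$, define $h_0=0$ and
$$
I_j=J_j\,\mathbf 1\big\{|h_{j-1}|\le\tfrac12\big\},\qquad h_j=h_{j-1}+\frac{\varepsilon_jI_j\varphi_j}{4\sqrt{m_j}} .
$$
Then $|h_j|\le3/4$ for all $j$. The pool consists of the $2^k\le N$ functions $h_k$, with repetitions if necessary.

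*The adversary.* Regime $j$ occupies $m_j$ blocks of $d$ steps, and its signals are drawn independently from $P_j$. Each block has its own independent fair sign $\xi$. Let $Z_j$ be the sum of the $m_j$ signs of regime $j$. Let $\varepsilon_j$ be the sign of $Z_j$, or the first sign of the regime if $Z_j=0$. Then $\varepsilon_1,\dots,\varepsilon_k$ are independent fair signs.

In a block of regime $j$ with sign $\xi$, the outcome $y_t\in\{-1,1\}$ is drawn, using fresh randomness, with mean
$$
h_{j-1}(x_t)+\tfrac12I_j(x_t)\,\xi\ \in[-1,1].
$$
After the schedule ends, the signals are drawn from $P_k$ and the outcomes have mean $h_k(x_t)$. We compare the learner with the expert $h_k$ selected by the realized signs $\varepsilon$. The steps after the schedule contribute nonnegative expected regret.

*The regret.* Consider a step of regime $j$. The learner has seen no outcome of the current block. Given its information, the signal and all earlier signs, the outcome has mean $h_{j-1}(x_t)$. So the learner's expected loss is at least that of $h_{j-1}$. Moreover,
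$$
(h_{j-1}-y)^2-(h_k-y)^2=2(y-h_{j-1})(h_k-h_{j-1})-(h_k-h_{j-1})^2 .
$$
The signals are independent of the signs. Hence the expected regret is at least
$$
d\sum_j\int E\Big[I_jZ_j(h_k-h_{j-1})-m_j(h_k-h_{j-1})^2\Big]\,dP_j.\tag{9}
$$

For fixed $x$, the sequence $h_j(x)$ is a martingale with respect to the signs of the successive regimes. We have $EZ_j^2=m_j$ and $EZ_j^4\le3m_j^2$, so Hölder's inequality gives $E|Z_j|\ge\sqrt{m_j/3}$. Consequently,
$$
E\big[I_jZ_j(h_k-h_{j-1})\big]=\frac{E|Z_j|}{4\sqrt{m_j}}\,\varphi_j\,EI_j\ge\frac{\varphi_j\,EI_j}{4\sqrt3},
\qquad
E(h_k-h_{j-1})^2=\sum_{l\ge j}\frac{\varphi_l^2\,EI_l}{16\,m_l}.
$$
Changing the order of summation and using $s_l\varphi_l=m_lu_l$, we find
$$
\sum_jm_j\int E(h_k-h_{j-1})^2\,dP_j=\frac1{16}\sum_l\int\varphi_l\,EI_l\,dP_l .
$$
Since $\frac1{4\sqrt3}-\frac1{16}>\frac1{13}$, the quantity (9) is at least $\frac d{13}\sum_j\int\varphi_j\,EI_j\,dP_j$.

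By the second inequality in (8), $Eh_{j-1}^2\le1/8$ at every point. Chebyshev's inequality then gives $EI_j\ge J_j/2$. By the first inequality in (8), the expected regret is at least $d/52$ times the value of the schedule. Dividing by $4$ and taking the supremum over schedules proves the first bound.

*The second bound.* Identify the segment with $[0,1]$ and put $k=\min\{n,T\}$. Draw all signals independently from a law without atoms, and divide $\mathcal X$ into $k$ cells of equal probability. The experts are the $2^k$ functions that are equal to $0$ or $1$ on each cell. The outcomes are given by a uniformly random expert, which suffers no loss. The first visit to each cell costs the learner at least $1/4$ in expectation. The expected number of visited cells is at least $k(1-1/e)\ge k/2$. ■

Theorems 5 and 6, together with the trivial bound $V\le T$, give the main result.

**Corollary 7** *There are universal constants $c,C>0$ with the following property. For every convex family $\mathcal P$ that contains a law without atoms, and for all $N\ge2$ and $1\le d\le T$,*
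$$
c\big(\min\{n,T\}+d\,\mathrm{Nov}(n,B)\big)\le V\le C\big(\min\{n,T\}+d\,\mathrm{Nov}(n,B)\big).
$$

## 5. Supervised setting: Mixing regressors under covariate shift

We now evaluate the novelty. For a finite measure $\mu$ on $\mathcal X$, let
$$
\theta(\mu)=\sup_{P\in\mathcal P}\,(P-\mu)_+(\mathcal X).
$$
This is the largest mass that a law from $\mathcal P$ can have above $\mu$.

**Proposition 8**

*(a) If $\mu$ has total mass $K>0$, then $\nu\le n\,\theta(\mu)+2K\ln(1+B/K)$.*

*(b) If the laws of $\mathcal P$ are mutually absolutely continuous and $\int(dP/dP')\,dP\le\Lambda$ for all $P,P'\in\mathcal P$, then $\nu\le\Lambda(1+\ln B)$.*

*(c) Let $P_1,\dots,P_k\in\mathcal P$ and sets $X_1,\dots,X_k$ satisfy $P_j(X_j)\ge a$ and $P_l(X_j)=0$ for $l\ne j$. If $\ell$ is a nonnegative integer with $k\ell\le n$ and $k2^\ell\le B$, then $\nu\ge ak\ell/2$.*

**Proof** (a) Take a schedule allowed in the definition of $\nu$. Replace each $P_j$ by the measure $\min\{P_j,\mu\}$, and mark the new quantities by primes. The function $mu^2/(s+mu)$ is nonincreasing in $s$ and $1$-Lipschitz in $u$. Hence $u_j\varphi_j\le(u_j-u_j')+u_j'\varphi_j'$. The first terms contribute at most $n\theta(\mu)$ to the value.

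For the second terms, take densities with respect to $\mu$. Then $u_j'\le\min\{1,s_j'\}$, so
$$
u_j'\varphi_j'\le\frac{2(s_j'-s_{j-1}')}{1+s_j'}\le2\ln\frac{1+s_j'}{1+s_{j-1}'} .
$$
The sum telescopes. The last $s_j'$ has integral at most $B$, and Jensen's inequality completes the proof.

(b) Put $M_j=m_1+\dots+m_j$. By convexity, $s_j/M_j$ is the density of a law from $\mathcal P$. Thus $\int\varphi_j\,dP_j\le\Lambda m_j/M_j$, and $\sum_jm_j/M_j\le1+\ln B$.

(c) Go through the $k$ laws $\ell$ times, using the duration $2^i$ in pass $i=0,\dots,\ell-1$. In every regime with law $P_j$, the share $\varphi$ is at least $1/2$ at $P_j$-almost every point of $X_j$. ■

**Corollary 9** *Let $\mathcal X=[0,1]$. Let $U$ be the uniform law, and let $u$ denote a density with respect to $U$. Put $\ell=\lfloor\frac12\log_2B\rfloor$ and $\omega=n/\ell$, and assume that $1\le\ell\le n\le\sqrt B$. Then $V\asymp n+d\nu$, where $\nu$ has the following order, with universal constants.*

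| Family $\mathcal P$ | Order of $\nu$ |
|---|---|
| $u\le1/\sigma$, where $0<\sigma\le1$ | $\min\{n,\ \ell/\sigma\}$ |
| $\lVert u\rVert_{L^\alpha}\le3$, where $\alpha>1$ | $n^{1/\alpha}\,\ell^{1-1/\alpha}$ |
| $\int u\ln u\,dU\le2$ | $n/(1+\ln\omega)$ |
| $(1-\epsilon)U+\epsilon P$, where $P$ is arbitrary | $\ell+\epsilon n$ |

**Proof** Each family is convex and contains $U$, so Corollary 7 applies. For $K\ge1$, part (a) of Proposition 8 gives $\nu=O(n\,\theta(KU)+K\ell)$. Part (c) applies whenever $k\le\omega$, because then $k2^\ell\le n\sqrt B\le B$.

For the first family, the upper bound follows from $K=1/\sigma$ and from $\nu\le n$. For the lower bound, divide $[0,1]$ into $k=\lfloor\min\{\omega,1/\sigma\}\rfloor$ equal intervals and take the uniform laws on them.

For the second family, $\theta(KU)\le3^\alpha K^{1-\alpha}$, and we take $K=3\omega^{1/\alpha}$. For the third, $\int u(\ln u)_+\,dU\le3$ gives $\theta(KU)\le3/\ln K$, and we take $K=e\sqrt\omega$.

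For the lower bounds in these two cases, divide $(\frac12,1]$ into $k=\lfloor\omega\rfloor$ equal intervals $X_j$. Let $P_j$ spread mass $a$ uniformly on $X_j$ and mass $1-a$ uniformly on $[0,\frac12]$. Its $L^\alpha$ norm is at most $2+a(2k)^{1-1/\alpha}$, and its relative entropy is at most $\ln2+a\ln k$. So we may take $a=(2k)^{1/\alpha-1}$ and $a=1/(1+\ln k)$, respectively.

For the last family, $\theta(U)\le\epsilon$. For the lower bound, apply (c) once with $k=a=1$. Then apply it with $a=\epsilon$, contaminating $U$ by $\lfloor\omega\rfloor$ distinct point masses. ■

The next corollary identifies the families for which the order of the bound (2) can be improved. Put $\theta^*=\inf_\mu\theta(\mu)$, where the infimum is over all finite measures. The equality $\theta^*=0$ means that $\mathcal P$ is uniformly integrable with respect to some finite measure.

**Corollary 10** *Fix $\mathcal P$, and let $n\to\infty$ with $n\le B$ and $\ln B=o(n)$. Then $\mathrm{Nov}(n,B)/n\to\theta^*$. Consequently, $V$ has order $d\ln N$ if $\theta^*>0$, and $V=O(\ln N)+o(d\ln N)$ if $\theta^*=0$.*

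**Proof** The upper limit is at most $\theta^*$ by Proposition 8(a). Conversely, fix $a<\theta^*$ and $K>0$. Use $n$ regimes of duration $1$, and choose their laws one by one so that $P_j$ has mass greater than $a$ above the measure $K(P_1+\dots+P_{j-1})$. Then $\varphi_j\ge K/(K+1)$ on a set of $P_j$-measure greater than $a$. Let $a\to\theta^*$ and $K\to\infty$. The statements about $V$ follow from Theorems 5 and 6. ■

**Linear regression.** Let $y_t\in[0,1]$, and let $\mathbf z:\mathcal X\to[-1,1]^k$ be a feature map, where $2\le k\le T$. We compete with all functions $(\mathbf w\cdot\mathbf z(x))$ with $\mathbf w\in[-1,1]^k$. As experts, take the functions whose weights lie on the grid of step $1/(kT)$, clipped to $[0,1]$. This adds at most $2$ to the regret and gives $n=O(k\ln T)$.

Suppose that the densities of the signals, with respect to a known probability law, have $L^\alpha$ norm at most $3$. Theorem 5 and Proposition 8(a) with $K=3k^{1/\alpha}$ give the expected regret
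$$
O\big((k+d\,k^{1/\alpha})\ln T\big).
$$
For comparison, $d$ copies of the regression algorithm of Vovk (2001) give a bound of order $dk\ln T$.

The signals in the experiment of Korotin et al. (2020) are standard normal. Suppose that an adversary may move their mean, at every step, anywhere in a ball of radius $\rho$. For normal laws with identity covariance and means $\mathbf m,\mathbf m'$, we have $\int(dP/dP')\,dP=e^{\|\mathbf m-\mathbf m'\|^2}\le e^{4\rho^2}$. This bound extends to mixtures because $u^2/u'$ is jointly convex. By Proposition 8(b), the expected regret is $O((k+e^{4\rho^2}d)\ln T)$, whatever the dimension of the signals.

**Unknown parameters.** Suppose that $\mathcal P$ is known only to be one of $J$ given families, for example those obtained from a grid of values of $\sigma$ or $\alpha$. Run Algorithm 2 for each family and aggregate the resulting learners. By (2), this adds at most $2d\ln J$ to the regret. Proposition 8(c) with $k=a=1$ gives $\nu\ge\frac12\min\{n,\lfloor\log_2B\rfloor\}$. Hence only the constants change when $J\le\min\{N,B\}$.

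## 6. Conclusion

We have determined, up to universal constants, the minimax regret of $d$-step-ahead aggregation under the square loss when the laws of the signals are restricted to a given family. The horizon multiplies the novelty of the family. The remaining cost of learning the best expert is paid only once.

The result concerns a fixed pool of experts and is minimax over pools of a given size, so a particular pool may be easier. We have not optimized the constants, and we make no claim about running time. The algorithm needs to know $\mathcal P$, or a short list that contains it. It remains open whether a single learner can attain (1) for all families at once, and what replaces the novelty for other mixable losses, such as the logarithmic loss.
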